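# A Local Converse Lyapunov Theorem for Average Dwell-Time, and Sharp Limits to Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Della Rossa and Tanwani characterized the global existence of the multiple Lyapunov functions used in average dwell-time analysis, and left the local problem open. We solve it for smooth vector fields whose linearization has no irreducible block that is marginally stable under arbitrary switching. Local Lyapunov functions for the average dwell-time $\tau$ exist if and only if, for some $\tau'<\tau$, the origin is uniformly stable for the signals with at most $t/\tau'$ switches before each time $t$. The functions can then be chosen polynomial. Their existence is decided by the Taylor expansion of an order $d$, given by a formula in terms of $\tau$ and the linearization. This order is unbounded already for two modes in dimension three, and it cannot be lowered for any linearization that itself has such functions. For Hurwitz linearizations we deduce a lower bound: for almost every nonlinearity starting at degree $k\ge2$, local Lyapunov functions improve on the average dwell-time certified by norms for the linearization by at most a factor $k$. This factor is optimal.

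## Introduction

The standard test for stability under slow switching, due to Hespanha and Morse [5], uses one Lyapunov function per mode. Each function decays along its own mode, and the ratios between the functions are bounded; see [8] for a version with nonlinear rates. Della Rossa and Tanwani [4] proved that such functions exist globally exactly when solutions obey a bound depending on the elapsed time and the number of switches. For linear systems they also characterized when the functions can be norms. They left the local version of their theorem open [4, Remark 4].

One might expect the local problem to reduce to the linear one through Lyapunov's indirect method. However, the Lyapunov conditions also cover signals that rest for a long time and then switch in a burst [4, 6]. Along such signals the decay of the linearization need not be uniform in the initial time. Perron [12] discovered that higher-order terms can destabilize a time-varying system in this situation. Classical criteria of Lyapunov, Malkin and others exclude this effect when the nonlinearity has sufficiently high order [1, 7]. They concern one time-varying linear part and all perturbations of a given order, and do not decide whether a given switched system has multiple Lyapunov functions.

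This paper determines how much of the Taylor expansion that decision requires. Throughout, the vector fields are smooth, and no irreducible block of the linearization is marginally stable under arbitrary switching.

- Theorem 1 is a local converse theorem. Uniform Lyapunov stability for the signals just described, with a margin in $\tau$, yields polynomial Lyapunov functions. It is equivalent to a cascade property of the Carleman linearization [2] of an explicit order $d$.
- Theorem 2 shows that $d$ is optimal for *every* linearization that has local Lyapunov functions: almost every perturbation of any degree between $2$ and $d$ destroys them.
- Theorem 3 bounds the possible improvement over the norms of [4]. For Hurwitz linearizations and almost every nonlinearity starting at degree $k\ge2$, the gain in average dwell-time is at most $k$, and this constant is optimal.

Several ingredients have precedents. Polynomial Lyapunov functions are known to exist for linear systems that are exponentially stable under arbitrary switching [9, 10] and, on bounded sets, for a single smooth exponentially stable system [11]. Combining powers of subsystem Lyapunov functions is standard for interconnections [3, 14]. Invariant flags of polynomial observables give sufficient conditions under arbitrary switching in [13]. The main new steps are that stability *forces* such a flag, and that it can be cut off at the optimal order.

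Section 1 introduces the systems and signals. Section 2 presents the stability notions, a first example and the linear tools. Section 3 proves the converse theorem, Section 4 proves the lower bounds, and Section 5 concludes. Proofs of the linear-algebraic lemmas are in the Appendix.

**Notation.** $D^+_f$ is the upper Dini derivative along $f$, and $\mathcal K_\infty$ is the usual class of comparison functions. A *form* is a homogeneous polynomial, and $j^k$ is the Taylor polynomial of order $k$ at $0$. Unless stated otherwise, $O$ and $o$ refer to $x\to0$. The constant $C>0$ may change from line to line.

## 1. Systems Class and Switching Signals

Let $m\ge2$, and let $\mathcal F=\{f_1,\dots,f_m\}$ be $C^\infty$ vector fields near $0\in\mathbb R^n$ with $f_i(0)=0$. We consider
$$\dot x=f_{\sigma(t)}(x),\tag{1}$$
where $\sigma$ is piecewise constant and right continuous. Solutions are denoted by $\Phi_\sigma(t,x)$, and the flow of $f_i$ by $\Phi_i$. Since our statements are local, we may assume in the proofs that the $f_i$ have compact support. The *linearization* is $\mathcal A=\{A_i\}$, with $A_i=Df_i(0)$.

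Suppose that operators $L_1,\dots,L_m$ act on a finite-dimensional real space $P$. A subspace is *invariant* if every $L_i$ preserves it. A *section* is a quotient of two nested invariant subspaces, with the induced operators. A *factor* is a nonzero section with no proper nonzero invariant subspace. By the Jordan–Hölder theorem, the factors are, up to similarity, the diagonal blocks of a finest common block triangular form.

**Assumption 1.** Every factor of $\mathcal A$ whose transition matrices are uniformly bounded under arbitrary switching is uniformly exponentially stable under arbitrary switching.

This assumption is in force throughout. The family $\{A_i-sI\}$ satisfies it for all but at most $n$ values of $s$. Some such assumption is needed: the equations $\dot x=\pm xe^{-1/x^2}$ have the same Taylor series, and only one is stable.

As in [4], $N_\sigma(0,t)$ counts the switching instants in $[0,t)$, including the instant $0$. We use the class
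$$\bar{\mathcal S}_1(\tau):=\{\sigma:\ N_\sigma(0,t)\le 1+t/\tau\ \text{ for all }t\ge0\},$$
which is contained in the class of eventually $\tau$-average signals of [4].

A *word* is a finite, possibly empty, sequence $w=((i_1,t_1),\dots,(i_N,t_N))$ of modes and positive durations. Consecutive modes may coincide. The map $\Phi_w$ follows these flows in order. For a fixed $\tau>0$, put
$$N(w)=N,\quad T(w)=\sum_jt_j,\quad u(w)=N(w)-\frac{T(w)}\tau,\quad \ell(w)=N(w)+\frac{T(w)}\tau .$$
All four quantities are additive under concatenation, and $|u|\le\ell$.

## 2. Local Stability Notions and First Results

**Definition 1.** A *local $\tau$-certificate* is a family $W_1,\dots,W_m$ of continuous positive definite functions near $0$, locally Lipschitz away from $0$, such that
$$D^+_{f_i}W_i\le-bW_i,\qquad W_i\le e^aW_j\qquad\text{for all }i,j,\tag{2}$$
near $0$, with constants $0\le a<b\tau$.

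**Definition 2.** System (1) is *locally $\tau$-UGB* if there are $\eta_1,\eta_2\in\mathcal K_\infty$, $r>0$ and $0\le a<b\tau$ such that, for all $\sigma,x,t$,
$$|\Phi_\sigma(t,x)|\le\eta_1(\beta(t))\quad\text{whenever }\beta\le r\text{ on }[0,t],$$
where $\beta(s):=e^{aN_\sigma(0,s)-bs}\eta_2(|x|)$.

The origin is *uniformly stable* for a class of signals if for each $\varepsilon>0$ there is $r>0$ such that $|\Phi_\sigma(t,x)|\le\varepsilon$ for all $|x|\le r$, $t\ge0$ and $\sigma$ in the class.

Raising the functions to a power normalizes the constants to $(a,b)=(\alpha\tau,1+\alpha)$. Thus (2) and local $\tau$-UGB are the local forms of the two properties shown to be equivalent in [4, Theorem 1].

**Lemma 1.** A local $\tau$-certificate implies local $\tau$-UGB. The latter implies uniform stability for $\bar{\mathcal S}_1(\tau')$, for some $\tau'<\tau$.

*Proof.* Let (2) and $\alpha_1(|x|)\le W_i(x)\le\alpha_2(|x|)$ hold for $|x|\le\varepsilon$, with $\alpha_1\le\alpha_2$ in $\mathcal K_\infty$. Take $\eta_1=\alpha_1^{-1}$, $\eta_2=\alpha_2$ and $r<\alpha_1(\varepsilon)$. While the solution stays in this ball, the comparison principle gives $\alpha_1(|\Phi_\sigma(t,x)|)\le\beta(t)$. It therefore cannot reach the boundary while $\beta\le r$.

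For $a/b<\tau'<\tau$ and $\sigma\in\bar{\mathcal S}_1(\tau')$, we have $\beta(t)\le e^a\eta_2(|x|)$. This gives the second claim. ∎

### 2.1 No fixed order of the Taylor expansion suffices

**Example 1.** For $k\ge2$ and $\varepsilon>0$, consider
$$\dot z=B_\sigma z+\begin{bmatrix}y^k\\0\end{bmatrix},\qquad \dot y=-\varepsilon y,\qquad B_1=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\quad B_2=B_1^\top .\tag{3}$$
The forms $V_1=z_1^2+16z_2^2$ and $V_2=16z_1^2+z_2^2$ satisfy
$$\nabla V_i\cdot B_iz\le-V_i,\qquad V_i\le16V_j.\tag{4}$$
Take an integer $l\ge1/(2\varepsilon)$. Since $\ln16<3$, the functions $V_i(z)+y^{2l}$ form a $3$-certificate for the linearization, which is also the Taylor polynomial of (3) of order $k-1$.

The symmetric matrix
$$e^{B_2/2}e^{B_1/2}=e^{-1}\begin{bmatrix}1&2\\2&5\end{bmatrix}\tag{5}$$
has a positive eigenvector $v$ with eigenvalue $(3+2\sqrt2)/e>2$. Start (3) at $z=0$, $y=y_0>0$. Stay in mode $1$ until time $t_j=2j\tau'\ge1$, apply the word $((1,\frac12),(2,\frac12))$ $j$ times, and stop switching. This signal belongs to $\bar{\mathcal S}_1(\tau')$.

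The system preserves the nonnegative orthant, so
$$z_1(t_j)\ge(1-e^{-1})y_0^ke^{-k\varepsilon t_j},\qquad v^\top z(t_j+j)\ge2^jv^\top z(t_j).$$
If $2k\varepsilon\tau'<\ln2$, the last quantity tends to infinity with $j$, however small $y_0$ is. By Lemma 1, system (3) has no local $\tau$-certificate for $\tau\le\ln2/(2k\varepsilon)$.

Thus a term of arbitrarily high degree can increase the required average dwell-time by an arbitrarily large factor.

### 2.2 Gain intervals and ordered spaces

For operators $L_i$ on $P$, write $L_w=e^{t_1L_{i_1}}\cdots e^{t_NL_{i_N}}$.

**Definition 3.** The *gain interval* $\Gamma(P)=\Gamma_\tau(P)$ is the set of $c>0$ for which there are $C,\delta>0$ such that
$$\|L_w\|\le Ce^{cu(w)-\delta\ell(w)}\quad\text{for all words }w.$$
The space $P$ is *$\tau$-ordered* if it has invariant subspaces $P=P_1\supseteq\dots\supseteq P_{r+1}=0$ and *weights* $c_1\le\dots\le c_r$ with $c_j\in\Gamma(P_j/P_{j+1})$.

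So $c\in\Gamma(P)$ means that, with a margin, each switch costs at most $e^c$ and each interval of length $\tau$ recovers that factor. Reversing a word changes neither $u$ nor $\ell$. Hence $\Gamma$ is unaffected by reversing the products or transposing the $L_i$. Tensor products carry the operators $L_i\otimes I+I\otimes L_i'$.

**Lemma 2.**
1. $\Gamma(P)$ is an open interval, possibly empty, and is bounded if $P\neq0$.
2. $\Gamma(P)$ is the intersection of the gain intervals of the factors of $P$. Sections of a $\tau$-ordered space are $\tau$-ordered.
3. $\Gamma(P\otimes P')\supseteq\Gamma(P)+\Gamma(P')$.
4. Let $P$ be irreducible and $c,\delta\ge0$. If every $L_w$ has spectral radius at most $e^{cu(w)-\delta\ell(w)}$, then $\|L_w\|\le Ce^{cu(w)-\delta\ell(w)}$ for all $w$.

**Lemma 3.** If $c$ is in the gain interval of matrices $B_1,\dots,B_m$, there are $\delta>0$ and positive definite forms $V_i$ of a common degree $p$ with
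$$\nabla V_i(\xi)\cdot B_i\xi\le-(1+\delta)\frac{pc}\tau V_i(\xi),\qquad V_i\le e^{pc}V_j .$$

Both lemmas are proved in Appendix A.

## 3. Local Converse Lyapunov Result

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ that vanish at $0$, with the Carleman operators
$$L_ig:=j^k(\nabla g\cdot f_i).$$
Then $L_wg=j^k(g\circ\Phi_w)$, and $L_i$ depends only on $j^kf_i$. On $\mathcal P_1$, the $L_i$ are the transposes of the $A_i$.

Filtering $\mathcal P_k$ by order of vanishing gives the sections $\mathcal H_1,\dots,\mathcal H_k$, where $\mathcal H_l$ is the space of forms of degree $l$. It is the $l$-th symmetric power of $\mathcal P_1$, and hence a quotient of $\mathcal P_1^{\otimes l}$. In particular, the factors of $\mathcal P_k$ depend only on $\mathcal A$.

If every factor $S$ of $\mathcal A$ has $\Gamma(S)\ne\emptyset$, define
$$\underline c:=\min_S\sup\Gamma(S),\qquad \overline c:=\max_S\inf\Gamma(S),\qquad d(\mathcal A,\tau):=\max\{1,\lfloor\overline c/\underline c\rfloor\}.\tag{6}$$
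Otherwise put $d(\mathcal A,\tau):=1$.

**Theorem 1.** Let $\mathcal F$ be smooth and satisfy Assumption 1, let $\tau>0$, and let $d=d(\mathcal A,\tau)$. The following are equivalent.

(a) The origin is uniformly stable for $\bar{\mathcal S}_1(\tau')$, for some $0<\tau'<\tau$.

(b) System (1) is locally $\tau$-UGB.

(c) There is a local $\tau$-certificate.

(d) There is a local $\tau$-certificate consisting of polynomials.

(e) $\mathcal P_d$ is $\tau$-ordered.

(f) $\mathcal P_k$ is $\tau$-ordered for every $k\ge1$.

Lemma 1 gives (d)⇒(c)⇒(b)⇒(a), and (f)⇒(e) is trivial. The next two lemmas prove (a)⇒(f), and Lemma 6 proves (e)⇒(d).

**Lemma 4.** If (a) holds, there are a function $R$ near $0$ and constants $C,p,q,\delta>0$ such that, for every word $w$,
$$C^{-1}|x|^p\le R(x)\le C|x|^q,\qquad \limsup_{x\to0}\frac{R(\Phi_wx)}{R(x)}\le Ce^{u(w)-\delta\ell(w)}.\tag{7}$$

*Proof.* Let $M_w=D\Phi_w(0)$. Split $\mathbb R^n=X_w^+\oplus X_w^-$ according to the eigenvalues of $M_w$ of modulus $>1$ and $\le1$. The subspace
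$$Y:=\bigcap_{w,w'}M_{w'}^{-1}X_w^-$$
is invariant under $\mathcal A$, and every $M_w|_Y$ has spectral radius at most $1$. By Lemma 2(4) and Assumption 1, the factors of $Y$ are exponentially stable under arbitrary switching. Hence $\Gamma(Y)$ contains all sufficiently small positive numbers. Fix a finite set $\mathcal W$ of pairs $(w,w')$, with $X_w^+\ne0$, that already gives the intersection $Y$.

*Step 1: an expanding function.* Let $(w,w')\in\mathcal W$ and write $x=x^++x^-$. Choose norms and numbers $1<\lambda_0<\lambda<\lambda_1$ with $|M_wx^+|\ge\lambda_1|x^+|$ and $|M_wx^-|^2\le\lambda_0|x^-|^2$. Put $\psi(x)=|x^+|-K|x^-|^2$. Since $\Phi_wx=M_wx+O(|x|^2)$,
$$\psi(\Phi_wx)-\lambda\psi(x)\ge(\lambda_1-\lambda)|x^+|+K(\lambda-\lambda_0)|x^-|^2-C(1+K|x|)\big(|x^+|^2+|x^-|^2\big).$$
For large $K$ it follows that
$$\psi(\Phi_wx)\ge\lambda\psi(x)\qquad\text{for }|x|\le\varepsilon,\tag{8}$$
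with some $\varepsilon>0$. Take one $\varepsilon$ for all pairs in $\mathcal W$, and let $r$ correspond to it in (a).

*Step 2: the cost of reaching a point.* Put $E(w)=N(w)-T(w)/\tau'$. Then $E=\kappa u-\delta\ell$, where $\kappa-\delta=1$ and $\kappa+\delta=\tau/\tau'$, so $\delta>0$.

Call a word *admissible* if each initial part, obtained by cutting it at any time, has $E\le1$. Such a word is the beginning of a signal in $\bar{\mathcal S}_1(\tau')$. Define
$$R_0(x):=\inf\{e^{E(w)}:\ w\text{ admissible},\ x=\Phi_wx_0,\ |x_0|\le r\}\in[0,\infty].$$
By (a), $R_0(x)<\infty$ implies $|x|\le\varepsilon$. Concatenation gives
$$R_0(x)<e^{-N(w)}\ \Longrightarrow\ R_0(\Phi_wx)\le e^{E(w)}R_0(x).\tag{9}$$
Let $\Lambda>0$ be a Lipschitz constant of $f_1$. If $0<|x|<r$, then $x=\Phi_1(t,x_0)$ with $t=\Lambda^{-1}\ln(r/|x|)$ and $|x_0|\le r$. Hence $R_0(x)\le C|x|^{1/(\Lambda\tau')}$.

Let $(w,w')\in\mathcal W$. If $R_0(x)<e^{-jN(w)}$, then (9) shows that $x,\Phi_wx,\dots,\Phi_w^jx$ all have norm at most $\varepsilon$. By (8), $\psi(x)\le C\lambda^{-j}$. Optimizing over $j$ gives $\psi\le CR_0^\gamma$ near $0$, for some $\gamma>0$.

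Apply this bound at $\Phi_{w'}x$ and use (9). We obtain
$$\operatorname{dist}(M_{w'}x,X_w^-)\le C(|x|^2+R_0(x)^\gamma).$$
Since $\mathcal W$ is finite, the orthogonal projection $\pi$ onto $Y$ satisfies, near $0$ and for some $\gamma>0$,
$$|x-\pi x|\le C(|x|^2+R_0(x)^\gamma).\tag{10}$$

*Step 3: the directions in $Y$.* Choose $p>1/\gamma$ with $\kappa/p\in\Gamma(Y)$, and put $R_1(x)=R_0(x)+|\pi x|^p$. By (10), $|x|^p\le CR_1(x)$ near $0$. Also $R_1(x)=O(|x|^q)$ for some $q>0$.

The right side of (10) is $o(R_1^{1/p})$. So, for any fixed word $w$,
$$|\pi\Phi_wx|\le\|M_w|_Y\|\,|\pi x|+o(R_1(x)^{1/p}).$$
Together with (9), this gives
$$\limsup_{x\to0}\frac{R_1(\Phi_wx)}{R_1(x)}\le\max\{e^{E(w)},\|M_w|_Y\|^p\}\le Ce^{\kappa u(w)-\delta'\ell(w)},$$
with $C,\delta'>0$ independent of $w$. Take $R=R_1^{1/\kappa}$ and rename the constants. ∎

We next filter polynomials by their size relative to $R$, as one filters vectors by their Lyapunov exponents.

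**Lemma 5.** If (7) holds, then every $\mathcal P_k$ is $\tau$-ordered.

*Proof.* For a smooth, possibly complex-valued function $g$ with $g(0)=0$, put
$$\nu(g):=\sup\{c:\ g=O(R^c)\}.$$
We have $\nu(g+h)\ge\min\{\nu(g),\nu(h)\}$ and $\nu(g\circ\Phi_w)\ge\nu(g)$. If $g$ vanishes to order exactly $l$, then $l/p\le\nu(g)\le l/q$.

Choose $K\ge k$ with $c_*:=(K+1)/p>k/q$. The sets $\{\nu\ge c\}$ are nested subspaces of $\mathcal P_K$, so $\nu$ takes finitely many values there. Let $c_1<\dots<c_r$ be the values below $c_*$. Put $c_{r+1}=c_*$ and
$$P_j:=\{g\in\mathcal P_K:\ \nu(g)\ge c_j\}.$$
These subspaces are invariant, because $L_wg-g\circ\Phi_w=O(|x|^{K+1})=O(R^{c_*})$. Moreover, $j^k$ annihilates $P_{r+1}$, so $\mathcal P_k$ is a quotient of $\mathcal P_K/P_{r+1}$. It therefore suffices to show that $c:=c_j$ belongs to $\Gamma(P_j/P_{j+1})$.

Let $\lambda$ be an eigenvalue of $L_w$ on $P_j/P_{j+1}$. Lifting an eigenvector gives a complex polynomial $g$ and $\eta>0$ with
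$$\nu(g)=c,\qquad g\circ\Phi_w=\lambda g+O(R^{c+\eta}).$$
Let $\theta\ne1$ exceed the upper limit in (7). We claim that $|\lambda|\le\theta^c$.

Suppose instead that $\zeta:=|\lambda|\theta^{-c}>1$, and decrease $\eta$ so that $\theta^\eta<\zeta$. On a fixed small neighborhood of $0$, put
$$\mu(s):=s^{-c}\sup\{|g(x)|:\ R(x)\le s\}.$$
For some $s_0>0$ and all $s\le s_0$, we have $\mu(\theta s)\ge\zeta\mu(s)-Cs^\eta$. With this $C$, the function $\tilde\mu(s):=\mu(s)-Cs^\eta/(\zeta-\theta^\eta)$ satisfies
$$\tilde\mu(\theta s)\ge\zeta\tilde\mu(s),\qquad 0<s\le s_0 .$$
There are three cases.

- If $\theta>1$, iterate until $\theta^ls\in(s_0,\theta s_0]$. This gives $\tilde\mu(s)\le Cs^{\ln\zeta/\ln\theta}$, and so $\nu(g)\ge c+\eta$.
- If $\theta<1$ and $\tilde\mu\le0$ on $(0,s_0]$, then again $\nu(g)\ge c+\eta$.
- If $\theta<1$ and $\tilde\mu(s)>0$ for some $s\le s_0$, then $\mu(\theta^ls)\ge\zeta^l\tilde\mu(s)$ for all $l$. This grows like a negative power of $\theta^ls$, so $\nu(g)<c$.

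Each case contradicts $\nu(g)=c$, which proves the claim.

Thus $L_w$ has spectral radius at most $C^ce^{cu(w)-c\delta\ell(w)}$ on $P_j/P_{j+1}$, where $C$ is the constant in (7). Applying this to repetitions of $w$ and taking roots removes $C^c$. Items (4) and (2) of Lemma 2 now give $c\in\Gamma(P_j/P_{j+1})$. ∎

For the converse, the truncation error $O(|x|^{d+1})$ must be negligible compared with every observable used in the certificate. The weights of $\mathcal P_d$ may be too large for this. We therefore cap them and discard certain products, which turn out to be negligible themselves.

**Lemma 6.** Condition (e) implies (d).

*Proof.* Let $(P_j,c_j)$ order $\mathcal P_d$. All factors of its quotient $\mathcal P_1$ then have nonempty gain intervals, and (6) gives $(d+1)\underline c>\overline c$. Choose positive rational numbers $c_-,c_+$ with
$$c_-<\underline c,\qquad \max\{\overline c,c_-\}<c_+<(d+1)c_-.\tag{11}$$

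*Step 1: adjusting the weights.* By openness we may take the $c_j$ rational. Each factor of $\mathcal P_d$ is a factor of a tensor product of factors of $\mathcal P_1$. By Lemma 2(3), its gain interval contains a number larger than $c_-$. We may therefore replace $c_j$ by $\max\{c_j,c_-\}$. Having done so, put $\omega_j:=\min\{c_j,c_+\}$.

Let $Q\subseteq\mathcal P_d$ be spanned by the truncated products
$$j^d(g_1\cdots g_l),\qquad l\ge2,\quad g_s\in P_{j_s},\quad \omega_{j_1}+\dots+\omega_{j_l}>c_+.\tag{12}$$
It is invariant by the Leibniz rule. We claim that the gain interval of each factor $S$ of $\mathcal P_d/Q$ contains a number at most $c_+$.

Filtering by order of vanishing shows that $S$ is a factor of some $\mathcal H_l/Q_l$. Here $Q_l$ consists of the degree-$l$ parts of the elements of $Q$ that vanish to order at least $l$. For $l=1$, the claim follows from $\overline c<c_+$.

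For $l\ge2$, let $E_j=j^1P_j$. Then $c_j\in\Gamma(E_j/E_{j+1})$. Since $\overline c<c_+$, also $\omega_j\in\Gamma(E_j/E_{j+1})$. By (12), $\mathcal H_l/Q_l$ is a quotient of
$$\mathcal P_1^{\otimes l}\Big/\sum_{\omega_{j_1}+\dots+\omega_{j_l}>c_+}E_{j_1}\otimes\dots\otimes E_{j_l}.$$
Every factor of this space is a factor of some $\bigotimes_sE_{j_s}/E_{j_s+1}$ with $\sum_s\omega_{j_s}\le c_+$. By Lemma 2(3), its gain interval contains that sum. This proves the claim.

Put $P_j'=P_j+Q$. The space $P_j'/P_{j+1}'$ is a quotient of $P_j/P_{j+1}$ and a section of $\mathcal P_d/Q$. The gain interval of each of its factors thus contains $c_j$ and a number at most $c_+$. Hence
$$\omega_j\in\Gamma(P_j'/P_{j+1}').\tag{13}$$

*Step 2: a cascade of observables.* For $j\le r$, let $G_j(x)$ be a vector of polynomials forming a basis of $P_j'$ modulo $P_{j+1}'$. Let $G_{r+1}$ be a basis of $Q$, and put $\omega_{r+1}=c_+$. Empty vectors are omitted. Define
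$$\rho(x):=\max_{j\le r+1}|G_j(x)|^{1/\omega_j}.$$
Every $g\in P_j'$ is $O(\rho^{\omega_j})$. In particular $|x|=O(\rho^{c_-})$, so (11) gives $|x|^{d+1}=o(\rho^{c_+})$.

Each polynomial (12) is therefore $o(\rho^{c_+})$, and so is $G_{r+1}$. Consequently, near $0$ the maximum defining $\rho$ is attained at some $j\le r$.

For $g\in\mathcal P_d$ we have $\nabla g\cdot f_i=L_ig+O(|x|^{d+1})$. So, along $f_i$ and for $j\le r$,
$$\dot G_j=B_{j,i}G_j+e_{j,i},\qquad |e_{j,i}|\le C\sum_{j<l\le r}|G_l|^{\omega_j/\omega_l}+o(\rho^{\omega_j}).\tag{14}$$
Here $B_{j,i}$ is the transposed matrix of $L_i$ on $P_j'/P_{j+1}'$. We used $|G_l|\le1$ and $\omega_j\le\omega_l\le c_+$.

*Step 3: the certificate.* By (13), Lemma 3 gives forms $V_{j,i}$ of degree $p_j$ for the matrices $B_{j,i}$ and the number $\omega_j$. The weights are rational, so after taking integer powers we may assume that $p_j\omega_j=\kappa$ for all $j$.

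Young's inequality and (14) give, for some $\delta>0$ and along $f_i$,
$$\frac d{dt}V_{j,i}(G_j)\le-(1+\delta)\frac\kappa\tau V_{j,i}(G_j)+C\sum_{j<l\le r}V_{l,i}(G_l)+o(\rho^\kappa).$$
For $0<\epsilon<1$, define the polynomials
$$W_i(x):=\sum_{j=1}^r\epsilon^{r-j}V_{j,i}(G_j(x)).$$
They satisfy $W_i\le e^\kappa W_{i'}$ and $\rho^\kappa=O(W_i)$. In particular they are positive definite near $0$.

In $\dot W_i$, the coupling terms total at most $Cr\epsilon W_i$, and the remainder is $o(W_i)$. Choose first $\epsilon$ and then the neighborhood small. Then (2) holds with $a=\kappa$ and $b=(1+\delta/2)\kappa/\tau$. ∎

This completes the proof of Theorem 1.

**Remark 1.** If $\mathcal A$ is irreducible, then $d=1$. The same holds if all factors are scalar, because their nonempty gain intervals start at $0$. So the linearization decides in these cases, and in particular when $n\le2$. Under Assumption 1, Example 1 therefore has minimal dimension.

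## 4. Lower Bounds

We now show that the order $d$ cannot be reduced. The following lemma, proved in Appendix B, lets us pass from one destabilizing perturbation to almost all of them.

**Lemma 7.** Fix $\mathcal A$, $\tau$ and $k$. The tuples $(j^kf_1,\dots,j^kf_m)$ with linear part $\mathcal A$ for which $\mathcal P_k$ is $\tau$-ordered form a real algebraic set.

Let $\mathcal V_k$ be the space of tuples $h=(h_1,\dots,h_m)$ of homogeneous polynomial vector fields of degree $k$. We consider smooth families of the form
$$f_i(x)=A_ix+h_i(x)+O(|x|^{k+1}),\qquad h\in\mathcal V_k.\tag{15}$$

**Theorem 2.** Let $\mathcal A$ satisfy Assumption 1, let $\tau>0$, and let $d=d(\mathcal A,\tau)$.

1. If two smooth families with linearization $\mathcal A$ agree to order $d$, then both or neither have a local $\tau$-certificate.
2. If $2\le k\le d$, then for all $h$ outside a proper algebraic subset of $\mathcal V_k$, no family (15) has any of the properties (a)–(f).

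In particular, if the linearized system has a local $\tau$-certificate, then $d$ is the least positive order for which Item 1 holds.

*Proof.* Item 1 follows from (c)⇔(e). For Item 2, by Lemma 7 and condition (f), it suffices to find one $h$ for which $\mathcal P_k$ is not $\tau$-ordered.

Choose factors $S$ and $S_0$ of $\mathcal H_1$ with $\inf\Gamma(S)=\overline c$ and $\sup\Gamma(S_0)=\underline c$. The $k$-th symmetric power of $S_0$ is a section of $\mathcal H_k$. Taking symmetric powers raises Euclidean operator norms to the power $k$, so its gain interval is $k\Gamma(S_0)$. By Lemma 2(2), $\mathcal H_k$ has a factor $S'$ with
$$\sup\Gamma(S')=k\underline c\le\overline c=\inf\Gamma(S).\tag{16}$$
Write $S=Y/Y'$ and $S'=Z/Z'$, with invariant subspaces $Y'\subset Y\subseteq\mathcal H_1$ and $Z'\subset Z\subseteq\mathcal H_k$.

For a family (15), the subspace $\mathcal H_1\oplus\mathcal H_k$ of $\mathcal P_k$ is invariant. The off-diagonal block of $L_i$ on it is $H_i:g\mapsto g\circ h_i$. Every linear map $\mathcal H_1\to\mathcal H_k$ arises in this way.

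Since $m\ge2$, the linear map
$$\operatorname{Hom}(S,S')\to\operatorname{Hom}(S,S')^m,\qquad X\mapsto(XL_i^S-L_i^{S'}X)_{i=1}^m$$
is not onto. Take $(K_i)$ outside its range. Choose $H_i$ with $H_iY\subseteq Z$ and $H_iY'=0$, inducing $K_i:S\to S'$.

The section $M=(Y\oplus Z)/(Y'\oplus Z')$ contains $S'$, with quotient $S$. An invariant complement of $S'$ would be the graph of a map $X$ with $K_i=XL_i^S-L_i^{S'}X$ for all $i$. So none exists, and $S'$ is the only proper nonzero invariant subspace of $M$.

An ordering of $M$ would therefore give $c\le c'$ with $c\in\Gamma(S)$ and $c'\in\Gamma(S')$. The intervals are open, so this contradicts (16). By Lemma 2(2), $\mathcal P_k$ is not $\tau$-ordered.

For the last assertion, when $d\ge2$, compare the linearized system with a family given by Item 2 for $k=d$. ∎

We now turn this into a bound on the average dwell-time itself. Define
$$\tau_{\rm loc}(\mathcal F):=\inf\{\tau:\ \mathcal F\text{ has a local }\tau\text{-certificate}\},\qquad \tau_{\rm norm}(\mathcal A):=\inf\{\tau:\ \Gamma_\tau(\mathcal A)\ne\emptyset\}.$$
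By Theorem 1, $\tau_{\rm loc}$ is also the threshold for uniform stability on $\bar{\mathcal S}_1(\tau)$.

The condition $\Gamma_\tau(\mathcal A)\neq\emptyset$ says that the transition matrices are bounded by $Ce^{aN_\sigma(0,t)-bt}$ for some $0\le a<b\tau$. By [4, Corollary 1], this holds exactly when norms satisfy (2) for the linearization. Thus $\tau_{\rm norm}$ is the infimum, over decay rates, of the minimal average dwell-time defined in [4].

**Theorem 3.** Let $\mathcal A$ consist of Hurwitz matrices and satisfy Assumption 1, and let $k\ge2$. For Lebesgue-almost every $h\in\mathcal V_k$, every family (15) satisfies
$$\frac{\tau_{\rm norm}(\mathcal A)}k\le\tau_{\rm loc}(\mathcal F)\le\tau_{\rm norm}(\mathcal A).$$
The constant $k$ is optimal: for each $\eta>0$ there is such an $\mathcal A$, with $n=3$ and $m=2$, for which $\tau_{\rm norm}(\mathcal A)>0$ and every family (15) satisfies
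$$\tau_{\rm loc}(\mathcal F)\le(1+\eta)\frac{\tau_{\rm norm}(\mathcal A)}k.$$

*Proof. Upper bound.* If $\Gamma_\tau(\mathcal A)\ne\emptyset$, then $d=1$ and the trivial flag orders $\mathcal P_1$. So Theorem 1 gives a local $\tau$-certificate for every $h$.

*Lower bound.* Fix a rational $\tau$ with $0<\tau<\tau_{\rm norm}/k$. If some factor of $\mathcal A$ has an empty gain interval, Theorem 1 excludes a local $\tau$-certificate for every $h$.

Otherwise, suppose that there is $c\in(\overline c,k\underline c)$. Each $\Gamma_\tau(S)$ then contains some $c'\in[c/k,c]$, and
$$c'N-\frac{c'T}\tau\le cN-\frac{cT}{k\tau}.$$
Hence $c\in\Gamma_{k\tau}(S)$ for every factor $S$, which contradicts $k\tau<\tau_{\rm norm}$.

Therefore $d(\mathcal A,\tau)\ge k$, and Theorem 2 excludes a local $\tau$-certificate for all $h$ outside a null set. Take the union of these null sets over rational $\tau$. A certificate remains one when $\tau$ increases, so the lower bound follows.

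*Optimality.* Let $\mathcal A$ be the linearization of (3), with $\varepsilon\le1/2$. Its factors are the scalar $-\varepsilon$, with gain interval $(0,\varepsilon\tau)$, and $\mathcal B=\{B_1,B_2\}$. The latter is irreducible, since $B_1$ and $B_2$ have no common eigenvector. Its transition matrices are unbounded by (5), so Assumption 1 holds.

By (4), $\Gamma_\tau(\mathcal B)\supseteq(\ln4,\tau/2)$ for $\tau\ge3$. Taking powers of (5) shows that every element of $\Gamma_\tau(\mathcal B)$ is at least $\frac12\ln2$. These intervals grow with $\tau$, so $\gamma(\tau):=\inf\Gamma_\tau(\mathcal B)$ decreases to a limit $\gamma_\infty>0$. Every $c\in\Gamma_\tau(\mathcal A)$ satisfies $\gamma_\infty\le c<\varepsilon\tau$, and hence
$$\tau_{\rm norm}(\mathcal A)\ge\gamma_\infty/\varepsilon.$$

Put $\tau=(1+\eta)\gamma_\infty/(k\varepsilon)$. For small $\varepsilon$ we have $\tau\ge3$ and
$$\overline c=\gamma(\tau)<k\varepsilon\tau=k\underline c,$$
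so $d\le k-1$. The linearization has a $\tau$-certificate by Example 1. By Theorem 2(1), every family (15) has a local one. ∎

For $k=2$, Theorem 3 says that, for almost every choice of the quadratic terms, no functions satisfying (2) can do better than halve the bound given by norms. In contrast, the linearization of (3) has $\tau_{\rm loc}\le3$, while its $\tau_{\rm norm}$ tends to infinity as $\varepsilon\to0$. So the exceptional null set cannot be removed.

## 5. Conclusions

For smooth systems satisfying Assumption 1, the converse theorem of [4] holds locally, with polynomial functions. It cannot be strengthened to a linearization principle, or to a principle of any fixed order. Whenever the linearization has a local certificate, the exact order required is (6). For Hurwitz linearizations and almost every nonlinearity starting at degree $k$, the possible gain over norms is at most $k$, and this is optimal.

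The stability results concern the one-sided classes $\bar{\mathcal S}_1(\tau)$, rather than classes with a fixed chattering bound on every interval. We have not given an algorithm for the endpoints of the gain intervals. Linearizations with marginally stable factors, and the practical-stability version mentioned in [4], are not treated here.

## References

Statement numbers in [4] refer to the arXiv version.

[1] L. Barreira and Ya. Pesin, *Lyapunov Exponents and Smooth Ergodic Theory*, AMS, 2002.

[2] T. Carleman, Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires, *Acta Math.* 59 (1932).

[3] S. Dashkovskiy and A. Mironchenko, Input-to-state stability of nonlinear impulsive systems, *SIAM J. Control Optim.* 51 (2013).

[4] M. Della Rossa and A. Tanwani, Converse Lyapunov results for stability of switched systems with average dwell-time, *ESAIM: COCV* 31 (2025), no. 15; arXiv:2405.03560.

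[5] J. P. Hespanha and A. S. Morse, Stability of switched systems with average dwell-time, *Proc. 38th IEEE CDC*, 1999.

[6] A. Kundu and D. Chatterjee, Stabilizing switching signals for switched linear systems, arXiv:1303.1292.

[7] G. A. Leonov and N. V. Kuznetsov, Time-varying linearization and the Perron effects, *Int. J. Bifurcation and Chaos* 17 (2007).

[8] S. Liu, A. Tanwani and D. Liberzon, ISS and integral-ISS of switched systems with nonlinear supply functions, *Math. Control Signals Systems* 34 (2022).

[9] P. Mason, U. Boscain and Y. Chitour, Common polynomial Lyapunov functions for linear switched systems, *SIAM J. Control Optim.* 45 (2006).

[10] P. Mason, Y. Chitour and M. Sigalotti, On universal classes of Lyapunov functions for linear switched systems, arXiv:2208.09179.

[11] M. M. Peet, Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions, *IEEE Trans. Automat. Control* 54 (2009).

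[12] O. Perron, Die Stabilitätsfrage bei Differentialgleichungen, *Math. Z.* 32 (1930).

[13] C. M. Zagabe and A. Mauroy, Uniform global stability of switched nonlinear systems in the Koopman operator framework, arXiv preprint, 2023.

[14] G. Zhang and A. Tanwani, ISS Lyapunov functions for cascade switched systems and sampled-data control, *Automatica* 105 (2019).

## Appendix A. Properties of Gain Intervals

*Proof of Lemma 2.* (1) Geometric means of two bounds give convexity, and $|u|\le\ell$ gives openness. Since $\|e^{tL_1}\|\ge e^{-t\|L_1\|}$, every $c\in\Gamma(P)$ is at most $\tau\|L_1\|$.

(2) Bounds on $L_w$ pass to sections. Conversely, consider a triangular form with two diagonal blocks, both having $c$ in their gain interval. By variation of constants, the off-diagonal block of $L_w$ is an integral over the times at which $w$ can be cut into words $w',w''$. The integrand is the product of a diagonal block of $L_{w'}$, a bounded matrix, and a diagonal block of $L_{w''}$.

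Cutting adds at most one letter, so the integral has norm at most $CT(w)e^{cu(w)-\delta\ell(w)}$. Halving $\delta$ absorbs the factor $T(w)$. Induction gives the first assertion. For the second, the flag induced on a section has successive quotients that are sections of the original ones.

(3) Multiply the two bounds.

(4) This is Burnside's classical trace argument. The operators $G_w=e^{-cu(w)+\delta\ell(w)}L_w$ form a semigroup. Its linear span is an irreducible algebra, hence semisimple, so the form $(G,G')\mapsto\operatorname{tr}(GG')$ is nondegenerate on it. Since $|\operatorname{tr}(G_wG_{w'})|\le\dim P$, letting $G_{w'}$ run through a basis shows that the $G_w$ are bounded. ∎

*Proof of Lemma 3.* We combine the supremum construction of [4] with the approximation of norms by sums of powers used in [9, 10]. There are $0<a<c<b\tau$ with $\|B_w\|\le Ce^{aN(w)-bT(w)}$. The norm
$$v(\xi):=\sup_we^{-aN(w)+bT(w)}|B_w\xi|$$
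satisfies $e^{-Kt}v(\xi)\le v(e^{tB_i}\xi)\le e^{a-bt}v(\xi)$ for all $t\ge0$ and some $K>0$.

Choose $\eta>0$ with $a+3\eta\le c<(b-\eta)\tau$, and finitely many linear forms $g_s$ with $e^{-\eta}v\le\max_s|g_s|\le v$. For large even $p$, the form $F=\sum_sg_s^p$ satisfies $e^{-\eta p}v^p\le F\le e^{\eta p}v^p$. Put
$$V_i(\xi):=\int_0^\infty e^{p(b-\eta)t}F(e^{tB_i}\xi)\,dt .$$
This is a form of degree $p$, and
$$\nabla V_i\cdot B_i\xi\le-p(b-\eta)V_i,\qquad \frac{e^{-\eta p}}{pK}v^p\le V_i\le\frac{e^{p(a+\eta)}}{p\eta}v^p .$$
Once $K/\eta\le e^{\eta p}$, we obtain $V_i\le e^{pc}V_j$. ∎

## Appendix B. Proof of Lemma 7

Let $S_1,\dots,S_s$ be the pairwise non-similar factors of $\mathcal P_k$. They depend only on $\mathcal A$. If one has an empty gain interval, the set in question is empty, so assume otherwise.

In the algebra of real noncommutative polynomials in $m$ variables, the annihilators of the $S_\alpha$ are distinct maximal two-sided ideals, by Wedderburn's theorem. The Chinese remainder theorem gives a polynomial $q_\alpha$ acting as the identity on $S_\alpha$ and as zero on the other factors. Put
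$$\Pi_\alpha:=q_\alpha(L_1,\dots,L_m)^{\dim\mathcal P_k}.$$
Block triangular form shows that $\Pi_\alpha$ vanishes on a section exactly when $S_\alpha$ is not a factor of that section.

We claim that $\mathcal P_k$ is $\tau$-ordered if and only if
$$\Pi_\alpha B\,\Pi_\beta=0\quad\text{whenever }\sup\Gamma(S_\alpha)\le\inf\Gamma(S_\beta),\tag{17}$$
for all products $B$ of the $L_i$, including the empty product. These are polynomial equations in the Taylor coefficients, so the claim proves the lemma.

Suppose that $(P_j,c_j)$ orders $\mathcal P_k$, and take $\alpha,\beta$ as in (17). Let $j$ be the first index with $c_j>\inf\Gamma(S_\beta)$; it exists because some weight belongs to $\Gamma(S_\beta)$. Then $S_\beta$ is not a factor of $\mathcal P_k/P_j$, so the range of $\Pi_\beta$ lies in $P_j$. Also $S_\alpha$ is not a factor of $P_j$, so $\Pi_\alpha$ vanishes there. This gives (17).

Conversely, assume (17). Let $\gamma_1<\dots<\gamma_r$ be the distinct numbers $\inf\Gamma(S_\beta)$. Let $P_j$ be the invariant subspace generated by the ranges of the $\Pi_\beta$ with $\inf\Gamma(S_\beta)\ge\gamma_j$, and put $P_{r+1}=0$.

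None of these $S_\beta$ is a factor of $\mathcal P_k/P_j$. Hence $P_1=\mathcal P_k$, and each factor $S$ of $P_j/P_{j+1}$ has $\inf\Gamma(S)\le\gamma_j$. By (17), it also has $\sup\Gamma(S)>\gamma_j$. So the weights $\gamma_j+\eta$ order $\mathcal P_k$ for small $\eta>0$. ∎
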